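# Iterated Approximating Martingales for Horizon-Free Estimation in Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

*How much is a rough approximation worth to a simulator? We study this question for a reversible Markov chain on $n$ states whose stationary weights and conductances lie within a fixed factor of those of a known chain. Iterating the approximating martingale construction gives estimators of accuracy $\epsilon$ that evaluate only $(\log n)^{O(\log(1/\epsilon))}$ entries of the true model, whatever the time horizon, discount rate or mixing time. For transient, finite-horizon and discounted costs, accuracy is in mean square over a stationary initial state. For costs up to absorption it is relative to an energy norm. Computation on the approximating chain is not charged, but if that chain has independent components, the time-dependent estimators take polynomially many arithmetic operations at fixed $\epsilon$. For absorption, the exponent has optimal order among nonadaptive methods, and it is unbounded as $\epsilon\to0$ for every method. Without reversibility, dependence on the horizon is unavoidable.*

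**Introduction.** A Markov process simulation can be expensive because it needs many replications, or because each replication is long. Henderson and Glynn (2002) showed how a tractable approximation helps with the first difficulty. One solves a linear system for the approximating model, builds a martingale from the solution, and uses it as a control variate. The idea has since been developed for queueing networks (Henderson et al. 2003), Markov chain Monte Carlo (Dellaportas and Kontoyiannis 2012, Mijatović and Vogrinc 2018) and molecular dynamics (Roussel and Stoltz 2019).

Two limitations are common to this work. Large guaranteed gains require an accurate approximation. Moreover, the true process must still be simulated, so one pays for its time scale. For a metastable system, a single replication may be out of reach.

We show that both limitations can be removed for finite reversible chains. It suffices to know the stationary weights and conductances to within a constant factor. We then estimate the usual performance measures without generating any path of the true process. At fixed accuracy, the number of true parameters evaluated is a power of $\log n$, where $n$ is the number of states. No smoothness, geometry or mixing condition is assumed. Errors are measured in an energy norm for absorption problems, and in mean square over the initial state for time-dependent problems. For a prescribed initial state we obtain an unbiased estimator of discounted and terminal rewards with two evaluations on average, provided that the relative error of the approximation is logarithmically small.

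The method rests on a simple observation. What remains after subtracting an approximating martingale is another expected cost, so the construction can be repeated. The resulting series is classical in Markov chain perturbation theory (Schweitzer 1968) and in the theory of composites (Moulinec and Suquet 1998). Sampling the terms of such a series goes back to Ulam and von Neumann (Forsythe and Leibler 1950), and also underlies parametrix simulation (Bally and Kohatsu-Higa 2015). The obstacle is that the terms contain cancellations, which can make the variance enormous.

We control the cancellations through the localization of electrical flows. This phenomenon was discovered by Schild et al. (2018), and its sharp order was found by Gurel-Gurevich et al. (2026). We prove a weighted extension, which is needed for prescribed initial states. The estimation theorems and the lower bounds appear to be new. By comparison, the local linear solvers of Andoni et al. (2019), which use no approximating model, have cost polynomial in the condition number.

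After an example in §1, we set up the method in §2. Sections 3–5 treat the different performance measures, and §6 turns evaluation counts into running times. Lower bounds are given in §7 and open issues in §8. Most proofs are in the Appendix.

**1. A first example.** The simplest case is a birth–death process.

EXAMPLE 1. A stock level moves on $\{0,\dots,n\}$ by unit steps. Let $c(i)$ be the equilibrium flow from $i$ to $i-1$. Starting from $n-1$, the stock runs out before it is full with probability $1/(c(n)\alpha)$, where $\alpha=\sum_i1/c(i)$. A run that ends in a stockout takes at least $n-1$ steps, whatever control variate is attached to it.

Suppose we know numbers $c_0(i)$ such that $a(i)=1-c(i)/c_0(i)$ satisfies $|a(i)|\le1/2$. Put $\alpha_0=\sum_i1/c_0(i)$, and draw $I$ with probabilities proportional to $1/c_0(i)$. Then
$$\alpha=\alpha_0\,E\frac1{1-a(I)}=\alpha_0\sum_{k\ge0}E\,a(I)^k .$$
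Hence $O(\epsilon^{-2})$ evaluations of $c$ give relative error $\epsilon$, for every $n$.

The approximation tells us where to inspect the true model, and the answer is a geometrically convergent series in the discrepancies found there. On a general graph, the $k$th term involves $k$ different edges, which interact with both signs. We shall see that each interaction costs only a logarithmic factor.

**2. The iterated martingale.** Let $S$ have $n$ elements, and let $\partial$ be an additional absorbing state. Let $\mathcal E$ be a finite set of edges on $S\cup\{\partial\}$, without loops, connecting every state to $\partial$. Given weights $m(x)>0$ and conductances $c(e)>0$, the continuous-time chain $X$ leaves $x\in S$ along an incident edge $e$ at rate $c(e)/m(x)$. Write $A$ for its generator and $T$ for its absorption time.

The approximating chain has the same edges and known parameters $m_0,c_0$. Throughout, we assume the following for a known $\beta\in(0,1)$.

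CONDITION 1. $|c(e)-c_0(e)|\le\beta c_0(e)$ for all $e\in\mathcal E$.

Any constant-factor approximation qualifies after rescaling. If $\kappa_1\le c/c_0\le\kappa_2$, multiply $c_0$ by $(\kappa_1+\kappa_2)/2$ and take $\beta=(\kappa_2-\kappa_1)/(\kappa_2+\kappa_1)$.

A *query* is one evaluation of $c$, of $m$ or of the cost function. An estimator is *nonadaptive* if it draws the locations of all its queries before seeing any answer. Except in §6, we count queries only, so that the approximating model is regarded as fully tractable. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $|B|$ for the entrywise absolute value of a matrix.

Extend functions on $S$ by $v(\partial)=0$. Orient the edges, with those incident to $\partial$ pointing toward it. For $e=(x,y)$, put $Dv(e)=\sqrt{c_0(e)}\,(v(x)-v(y))$. Define
$$a=\operatorname{diag}(1-c/c_0),\quad L_0=D^\top D,\quad L=D^\top(I-a)D,\quad G=L_0^{-1},\quad \Pi=DGD^\top .$$
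The matrix $\Pi$ is an orthogonal projection, known as the transfer current matrix. It depends only on the approximation.

The cost $u^*(x)=E_x\int_0^Tf(X_t)\,dt$ solves $Lu^*=b$, where $b=mf$. The approximating martingale built from $u_0=Gb$ gives
$$u^*(x)=u_0(x)+E_x\int_0^T(f+Au_0)(X_t)\,dt .$$
The last term is a cost of the same kind, with $b$ replaced by $b-Lu_0=D^\top aDGb$. Repeating the step yields
$$L^{-1}=G+\sum_{k\ge1}GD^\top a(\Pi a)^{k-1}DG,\qquad DL^{-1}D^\top=\sum_{k\ge0}(\Pi a)^k\Pi. \tag{1}$$
These series converge because $\|a\|\le\beta$. To sample their terms, we use the following notion.

DEFINITION 1. A matrix $B$ is *$\Gamma$-simulable* if, given a row index $i$, one can draw a column index $J$ and a real weight $W$ such that, for all $i$ and $j$,
$$E_i[W;J=j]=B(i,j),\qquad \sum_{i'}E_{i'}[W^2;J=j]\le\Gamma^2 .$$

Thus $Wv(J)$ is unbiased for $Bv(i)$, and its second moments sum over $i$ to at most $\Gamma^2\|v\|^2$. The next result is elementary. Stahlke (2014) uses essentially the same rules to simulate quantum circuits.

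PROPOSITION 1. (a) *If $B_l$ is $\Gamma_l$-simulable, then $B_1B_2$ and $B_1\otimes B_2$ are $\Gamma_1\Gamma_2$-simulable, and $\sum_lB_l$ is $\sum_l\Gamma_l$-simulable. Sums may be replaced by integrals.*

(b) *A row or column vector $v$ is $\|v\|$-simulable. A matrix with at most one nonzero entry in each row and column is simulable with $\Gamma$ equal to its largest absolute entry.*

(c) *If $\|\,|B|\,\|<\Gamma$, then $B$ is $\Gamma$-simulable.*

A factor $a$ in a product costs one query and leaves the current index unchanged. For this reason all of our estimators are nonadaptive.

For a function $w$ on $S$ and an edge $e=(x,y)$, write $w_e=w(x)+w(y)$.

PROPOSITION 2. *Let $w>0$ on $S$ satisfy $L_0w\ge0$. Put $R=\max w/\min w$ and $\Omega=\operatorname{diag}(w_e)$. Then*
$$\big\|\Omega^{1/2}\,|\Pi|\,\Omega^{-1/2}\big\|<36\log(1+nR).$$

For $w\equiv1$ we have $w_e\in\{1,2\}$, and we recover the bound of Gurel-Gurevich et al. (2026) up to its constant. In particular, for every approximating chain, $\Pi$ is $\Gamma$-simulable with
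$$\Gamma=51\log(n+1). \tag{2}$$

**3. Costs up to absorption.** Let $\mu,b\in\mathbb R^S$ be known, and put
$$\alpha=\mu^\top L^{-1}b,\qquad \bar\alpha=(\mu^\top G\mu)^{1/2}(b^\top Gb)^{1/2}.$$
If $\mu$ is the initial distribution and $b=mf$, then $\alpha$ is the expected cost up to absorption.

THEOREM 3. *Assume Condition* 1. *Let $0<\epsilon<1$, let $\Gamma$ be as in* (2), *and set*
$$K=\left\lceil\frac{\log\big(2/((1-\beta)\epsilon)\big)}{\log(1/\beta)}\right\rceil .$$
*There is a nonadaptive estimator $\hat\alpha$ that makes at most $3K^3\epsilon^{-2}\Gamma^{2K-2}$ queries and satisfies $E(\hat\alpha-\alpha)^2\le\epsilon^2\bar\alpha^2$.*

The proof shows how the pieces fit together, so we give it here.

PROOF. Let $\theta=DG\mu$ and $\theta'=DGb$, so that $\|\theta\|\|\theta'\|=\bar\alpha$. By (1),
$$\alpha=\mu^\top Gb+\sum_{k\ge1}\alpha_k,\qquad \alpha_k=\theta^\top a(\Pi a)^{k-1}\theta' .$$
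Since $|\alpha_k|\le\beta^k\bar\alpha$, the terms with $k>K$ contribute at most $\epsilon\bar\alpha/2$.

By Proposition 1, $\alpha_k$ has an unbiased estimator that makes $k$ queries and has second moment at most $\bar\alpha^2\Gamma^{2k-2}$. For each $k\le K$, average $N=\lceil2K\Gamma^{2K-2}\epsilon^{-2}\rceil$ independent copies. The total variance is at most $\epsilon^2\bar\alpha^2/2$, and there are at most $NK^2$ queries. □

REMARK 1. If $\mu=b$, then $\bar\alpha\le(1+\beta)\alpha$, so the error is relative. This covers effective resistances and capacities, which govern rare transitions, however large or small they are.

REMARK 2. If $m$ is unknown, $b$ may be available only through queries, with a known bound $|b|\le\bar b$. A result of the same form holds, with $\bar b$ replacing $b$ in $\bar\alpha$. Where $\bar b(x)>0$, add an edge $(x,\partial)$ with approximating conductance $q(x)=\bar b(x)/(G\bar b)(x)$ and true conductance zero. The ground-state inequality $\operatorname{diag}(q)\preceq L_0$ shows that the enlarged network has $\|a\|\le1$ and $\|\Pi a\Pi\|\le(1+\beta)/2$. Let $\theta'=b/\sqrt q$ on the new edges and $\theta'=0$ elsewhere. Then $\|\theta'\|^2\le\bar b^\top G\bar b$, the norm of $\theta$ has not increased, and $\alpha=\sum_{k\ge0}\theta^\top(a\Pi)^k\theta'$. Now argue as above.

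**4. Transient, finite-horizon and discounted costs.** In this section the chain has no edges to $\partial$. Its stationary distribution is $\pi=m/\sum_xm(x)$. The weights must now be approximated as well.

CONDITION 2. $|m(x)-m_0(x)|\le\beta m_0(x)$ for all $x\in S$.

Steady-state means are then easily estimated by importance sampling from $\pi_0=m_0/\sum_xm_0(x)$. The difficult quantities are those that depend on the dynamics:
$$E_xf(X_t),\qquad \frac1tE_x\int_0^tf(X_s)\,ds,\qquad \lambda E_x\int_0^\infty e^{-\lambda s}f(X_s)\,ds. \tag{3}$$
To use §2, we form the *$\lambda$-network*, in which each $x$ is joined to $\partial$ by an edge $e_x$ with $c(e_x)=\lambda m(x)$ and $c_0(e_x)=\lambda m_0(x)$. It satisfies Condition 1.

THEOREM 4. *Assume Conditions* 1 *and* 2, *and let $0<\epsilon<1$. Let $u^*(x)$ be any of the quantities* (3), *with $f$, $t>0$ and $\lambda>0$ arbitrary. There is a nonadaptive procedure that, given $x$, makes at most*
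$$\big(51\log(n+1)\big)^{C_\beta\log(2/\epsilon)}$$
*queries and returns $\hat u(x)$, where*
$$\sum_x\pi(x)\,E\big(\hat u(x)-u^*(x)\big)^2\le\epsilon^2\sum_x\pi(x)f(x)^2 .$$
*The constant $C_\beta$ depends only on $\beta$.*

REMARK 3. For an initial distribution $\mu\le H\pi$, the mean-square error grows by at most the factor $H$. This includes a start in local equilibrium within any metastable region of probability at least $1/H$, however long the chain takes to leave it.

The approximating chain's own answer can be wrong by a constant here, since its rates can be wrong by a constant factor everywhere. The queries correct this error without tracing how it accumulates over time.

**5. A prescribed initial state.** Theorem 4 says little about an initial state of very small stationary probability. Such states can be handled when the approximation is somewhat better.

Return to the setting of §2. Let $g$ be a known reward on the edges into $\partial$, with $|g|\le1$. Let $u^*(x)$ be the expected reward of the edge through which $X$ is absorbed. Let $c_\partial$ be the sum of $c_0$ over these edges, and put $R_x=1+c_\partial G(x,x)$.

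THEOREM 5. *Fix $x\in S$, and assume Condition* 1 *with $\beta\le1/(72\log(1+nR_x))$. There is an unbiased nonadaptive estimator of $u^*(x)$ that makes two queries on average and has variance at most $12\beta^2\log R_x$.*

The discounted cost in (3), with $f$ known and $|f|\le1$, is the case $g(e_y)=f(y)$ in the $\lambda$-network. There $G(x,x)\le1/(\lambda m_0(x))$, so $R_x\le1+1/\pi_0(x)$. The required accuracy, the work and the variance bound can therefore all be taken independent of $\lambda$.

**6. Approximation by independent components.** So far, computing with the approximation has been free. We now charge for it, in a case where $n$ is exponentially large.

Suppose that the approximating chain consists of $d$ independent irreducible reversible components, each with at most $\ell\ge2$ states and with given spectral decomposition. Charge one unit for a query, an arithmetic operation, an elementary function or a uniform random number. Constants depending only on $\beta$ and $\epsilon$ are precomputed.

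THEOREM 6. *For such an approximation, under Conditions* 1 *and* 2, *an estimator with the accuracy stated in Theorem* 4 *can be computed in $(d\ell)^{C'_\beta\log(2/\epsilon)}$ operations, where $C'_\beta$ depends only on $\beta$.*

EXAMPLE 2. On $\{1,\dots,\ell\}^d$, let
$$m(x)=\exp\Big(-V_0(x)-\sum_{i=1}^dV_i(x_i)\Big).$$
Let $X$ jump from $x$ to each lattice neighbour $y$ at the Metropolis rate $\min\{1,m(y)/m(x)\}$. The known functions $V_1,\dots,V_d$ may have arbitrarily deep wells. The interaction $V_0$ is any function with values in $[0,\kappa]$ that we can evaluate.

Dropping $V_0$ and rescaling gives Conditions 1 and 2 with $\beta=\tanh(\kappa/2)$. Linear algebra on this chain involves $\ell^d$ unknowns, and direct simulation of a transition between wells can take time exponential in their depth. For fixed $\kappa$ and $\epsilon$, the cost in Theorem 6 is polynomial in $d\ell$, uniformly in the depths and the horizon.

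**7. Lower bounds.** One might hope to replace the exponent in Theorem 3 by an absolute constant. This is impossible.

THEOREM 7. *Fix $0<\beta\le1/2$ and an integer $k\ge1$. For each $d\ge2$ there is an approximating network with at most $4^{dk}$ states, and a state $o$ with $G(o,o)=1$, for which the following holds. Suppose that an estimator of $L^{-1}(o,o)$ makes at most $N$ queries and has mean-square error at most $\epsilon^2$ for every $c$ satisfying Condition* 1.

(a) *If it is nonadaptive and $\epsilon\le\beta(\beta/2)^{2k}/3$, then $N>d^k/2$.*

(b) *Whether or not it is adaptive, if $\epsilon\le(\beta/5)^{3^k}$ and $d\ge d_0(\beta,k)$, then $N\ge(\kappa_0d^{1/14})^k$. Here $\kappa_0>0$ is an absolute constant.*

Fix $\beta\le1/2$ and $\epsilon\le\beta^7$, and let $n\to\infty$. By Theorems 3 and 7(a), the worst-case nonadaptive query complexity of the problem in §3 is
$$(\log n)^{\Theta(\log(1/\epsilon)/\log(1/\beta))},$$
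with absolute constants in the exponent. By part (b), for fixed $\beta$ the exponent of any method is at least of order $\log\log(1/\epsilon)$.

Reversibility of the true chain is also essential.

PROPOSITION 8. *Fix $\beta\in(0,1)$. For all large $\ell$ there are a reversible chain on $\ell^4$ states with uniform stationary distribution $\pi$, a distribution $\mu\le2\pi$, and a function $|f|\le1$ with the following property. Put $t=(\ell/2\pi)^2$, where $\pi$ in this formula is the usual constant. Consider all chains, reversible or not, that have uniform stationary distribution and rates within relative error $\beta$ of the given ones. Estimating $E_\mu f(X_t)$ for all of them with root-mean-square error $1/10$ requires $\Omega(\beta^2t)$ queries of the rates.*

**8. Open issues.** We do not know how to handle an arbitrary initial state, with a bounded reward and absolute error $\epsilon$, when $\beta$ is a fixed constant. For adaptive methods, the best exponent lies between the orders $\log\log(1/\epsilon)$ and $\log(1/\epsilon)$, and we have not located it. Finally, our constants are large, and we make no claim about practical performance on small models.

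**Appendix: Proofs.**

PROOF OF PROPOSITION 1. (a) For a product, run the second sampler from the index returned by the first, and multiply the weights. For column $j$, the sum of second moments is
$$\sum_h\Big(\sum_iE_i[W_1^2;J_1=h]\Big)E_h[W_2^2;J_2=j]\le\Gamma_1^2\Gamma_2^2 .$$
For a tensor product, run the samplers independently. For a sum, put $\Gamma=\sum_l\Gamma_l$, choose $l$ with probability $\Gamma_l/\Gamma$, and multiply its weight by $\Gamma/\Gamma_l$. The resulting bound is $\sum_l(\Gamma/\Gamma_l)\Gamma_l^2=\Gamma^2$.

(b) For a row vector, choose $j$ with probability $v_j^2/\|v\|^2$ and set $W=\|v\|^2/v_j$. The other cases need no randomness.

(c) Let $N$ be the symmetric matrix with off-diagonal blocks $|B|$ and $|B|^\top$ and zero diagonal blocks. The positive vector $(p,q)=\sum_{l\ge0}(N/\Gamma)^l\mathbf 1$ satisfies $|B|q\le\Gamma p$ and $|B|^\top p\le\Gamma q$. From $i$, choose $j$ with probability $|B(i,j)|q_j/(\Gamma p_i)$, and set $W=\operatorname{sign}(B(i,j))\Gamma p_i/q_j$. With the remaining probability, set $W=0$. For column $j$, the second moments sum to $\Gamma\sum_i|B(i,j)|p_i/q_j\le\Gamma^2$. □

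PROOF OF PROPOSITION 2. We use heat kernels and entropy dissipation, a strategy that we attribute to Gurel-Gurevich et al. (2026). The weight enters through Lemma 9 below.

It suffices to bound $\theta^\top|\Pi|\theta'$ for strictly positive vectors with $\sum_e\theta_e^2/w_e=\sum_e\theta_e'^2w_e=1$. Define
$$\nu(x)=\sum_{e\ni x}\Big(\frac{\theta_e^2}{w_e\,w(x)}+\theta_e'^2\Big),\qquad p(x)=\nu(x)w(x),$$
so that $\sum_xp(x)\le3$.

For the absorbed chain $Y$ with weights $\nu$ and conductances $c_0$, put $k_t^z(x)=P_x(Y_t=z)/\nu(z)$. This kernel is symmetric in $x$ and $z$, and
$$G(x,y)=\int_0^\infty k_t^x(y)\,dt=2\int_0^\infty\sum_z\nu(z)k_t^z(x)k_t^z(y)\,dt. \tag{4}$$
If $h\ge0$ and $L_0h\ge0$, then $h(Y_t)$ is a supermartingale, so
$$\sum_x\nu(x)h(x)k_t^z(x)\le h(z). \tag{5}$$
Both $h=w$ and $h\equiv1$ qualify. For $\eta>0$, let
$$I_t^z(h,\eta)=\sum_{e=(x,y)}h_e\,c_0(e)\Big(\sqrt{k_t^z(x)+\eta}-\sqrt{k_t^z(y)+\eta}\Big)^2 .$$

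Put $F_t(z)=\sum_e\theta_e|Dk_t^z(e)|$, and define $F'_t(z)$ in the same way from $\theta'$. Write each difference of $k_t^z+\eta$ as the product of the difference and the sum of the square roots. The Cauchy–Schwarz inequality and (5) give
$$F_t(z)^2\le I_t^z(w,\eta)\sum_{e=(x,y)}\frac{2\theta_e^2}{w_e}\big(k_t^z(x)+k_t^z(y)+2\eta\big)\le I_t^z(w,\eta)\,(2w(z)+4\eta).$$
Since $\sum_e\theta_e'^2\le1/\min w$, we similarly have
$$F'_t(z)^2\le I_t^z(1,\eta')\,(2+4\eta'/\min w).$$
Take $\eta=w(z)$ and $\eta'=\min w$. By Lemma 9,
$$\int_0^\infty F_t(z)^2dt\le6w(z)^2\log\Big(1+\frac1{p(z)}\Big),\qquad \int_0^\infty F'_t(z)^2dt\le6\log\Big(1+\frac R{p(z)}\Big).$$
Therefore, by (4),
$$\theta^\top|\Pi|\theta'\le2\sum_z\nu(z)\int_0^\infty F_t(z)F'_t(z)\,dt\le12\sum_zp(z)\log\Big(1+\frac R{p(z)}\Big).$$
The function $p\mapsto p\log(1+R/p)$ is concave and increasing. The right side is thus at most $36\log(1+nR/3)$. □

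LEMMA 9. *If $h\ge0$ and $L_0h\ge0$, then*
$$\int_0^\infty I_t^z(h,\eta)\,dt\le h(z)\log\Big(1+\frac1{\eta\nu(z)}\Big).$$

PROOF. Write $k_t=k_t^z$, which takes values in $[0,1/\nu(z)]$. On this interval define $\Phi$ by
$$\Phi(0)=0,\qquad \Phi'(s)=\log\frac{1/\nu(z)+\eta}{s+\eta}.$$
Then $0\le\Phi(s)\le\Phi'(0)s$. The inequality $\log y\ge2(1-y^{-1/2})$ gives
$$\Phi'(s)(s'-s)-\big(\Phi(s')-\Phi(s)\big)=(s'+\eta)\log\frac{s'+\eta}{s+\eta}-(s'-s)\ge\big(\sqrt{s'+\eta}-\sqrt{s+\eta}\big)^2 .$$
Let $\Psi(t)=\sum_x\nu(x)h(x)\Phi(k_t(x))$. We have $\nu\,\partial_tk_t=-L_0k_t$. Apply the last inequality to each edge, from each of its endpoints in $S$, to obtain
$$\Psi'(t)\ge I_t^z(h,\eta)-h^\top L_0\Phi(k_t)\ge I_t^z(h,\eta)-\Phi'(0)(L_0h)^\top k_t .$$
Now integrate, using $\Psi(0)\ge0$, $\Psi(\infty)=0$ and $\int_0^\infty(L_0h)^\top k_t\,dt=h(z)$. □

PROOF OF THEOREM 4. We use only that, for some $\Gamma\ge2$, the matrix $\Pi$ of every $\lambda$-network is $\Gamma$-simulable. Let $M=\operatorname{diag}(m)$. The matrix $\tilde A=M^{1/2}AM^{-1/2}$ is symmetric and negative semidefinite.

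In the $\lambda$-network, let $U$ have entries $U(x,e_x)=\sqrt{m(x)/m_0(x)}\le\sqrt2$ and zeros elsewhere. Then $UD=(\lambda M)^{1/2}$, and (1) gives
$$Z:=\lambda(\lambda-\tilde A)^{-1}=UDL^{-1}D^\top U^\top=\sum_{i\ge0}Z_i,\qquad Z_i=U(\Pi a)^i\Pi U^\top .$$
Here $\|Z_i\|\le2\beta^i$, and $Z_i$ is $2\Gamma^{i+1}$-simulable.

We need the following result of Saff et al. (1976); see also Sachdeva and Vishnoi (2014). There is an absolute constant $C$ such that, for each $k\ge1$, some polynomial $p$ of degree at most $k$ satisfies
$$\sup_{y\ge0}\big|e^{-y}-p(y)(1+y/k)^{-k}\big|\le Ck2^{-k}.$$
Choose $k=O(\log(2/\epsilon))$ so that the right side is at most $\epsilon/4$. The approximant equals $q(1/(1+y/k))$ for a polynomial $q(r)=\sum_{j\le k}q_jr^j$ with $|q|\le2$ on $[0,1]$. Expanding $q$ in shifted Chebyshev polynomials shows that $\sum_j|q_j|\le5\cdot6^k$. With $\lambda=k/t$, the spectral theorem gives $\|e^{t\tilde A}-q(Z)\|\le\epsilon/4$.

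Expand each $Z^j$ into products $Z_{i_1}\cdots Z_{i_j}$. Obtain $B_t$ from $q(Z)$ by discarding the products with $i_1+\dots+i_j>K$. Then
$$\|q(Z)-B_t\|\le5\cdot6^k\Big(\frac2{1-\sqrt\beta}\Big)^k\beta^{K/2}\le\frac\epsilon4$$
for a suitable $K=O_\beta(\log(2/\epsilon))$. At most $2^{K+k}$ products remain for each $j$. By Proposition 1, $B_t$ is $\Gamma_*$-simulable with $\Gamma_*=5\cdot12^k(2\Gamma)^{K+k}$. A draw uses at most $K+k$ draws for $\Pi$ and $O(K+k)$ queries.

Let $v=M^{1/2}f$, so that $\sqrt{m(x)}\,E_xf(X_t)=e^{t\tilde A}v(x)$. Let $\hat u(x)$ be the average of $\lceil4\Gamma_*^2\epsilon^{-2}\rceil$ independent copies of $Wv(J)/\sqrt{m(x)}$, drawn for row $x$ of $B_t$. When summed against $m(x)$, the squared bias and the variance are each at most $\epsilon^2\|v\|^2/4$. Dividing by $\sum_xm(x)$ gives the error bound. The number of queries is at most $\Gamma^{C_\beta\log(2/\epsilon)}$.

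For the finite-horizon cost, use $t^{-1}\int_0^tB_s\,ds$, which is also $\Gamma_*$-simulable. For the discounted cost, use the given $\lambda$ and $q(r)=r$. □

PROOF OF THEOREM 5. Let $\zeta=\sqrt{c_0}\,g$ on the edges into $\partial$, and $\zeta=0$ elsewhere. Then $Lu^*=D^\top(I-a)\zeta$. The approximating chain has expected reward $u_0=GD^\top\zeta$.

Put $\theta'=Du_0-\zeta=(\Pi-I)\zeta$. Since $D^\top\theta'=0$, we have $L(u^*-u_0)=D^\top a\theta'$. With $\theta=DG(x,\cdot)$, equation (1) gives
$$u^*(x)=u_0(x)+\sum_{k\ge1}\theta^\top a(\Pi a)^{k-1}\theta'. \tag{6}$$

Take $w=G(x,\cdot)+1/c_\partial$ on $S$. Then $L_0w\ge0$, and $\max w/\min w\le R_x$ because $G(x,y)\le G(x,x)$. We claim that
$$\sum_ew_e\theta_e'^2\le3,\qquad \sum_e\theta_e^2/w_e\le\log R_x. \tag{7}$$

Under the approximating chain started at $x$, the process that equals $u_0$ of the current state before absorption, and the reward afterward, is a martingale in $[-1,1]$. Its expected quadratic variation is $\sum_yG(x,y)\sum_{e\ni y}\theta_e'^2$, which is therefore at most 1. Also $\|\theta'\|^2\le\|\zeta\|^2\le c_\partial$. These two facts give the first bound in (7).

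For the second, put $\psi=\log(1+c_\partial G(x,\cdot))$. For $r,s\ge0$ and $\delta>0$,
$$\frac{(r-s)^2}{\max(r,s)+\delta}\le(r-s)\log\frac{r+\delta}{s+\delta}.$$
Taking $\delta=1/c_\partial$ yields $\sum_e\theta_e^2/w_e\le\theta^\top D\psi=\psi(x)=\log R_x$.

Rewrite the $k$th term of (6) in terms of $\Omega^{-1/2}\theta$, $\Omega^{1/2}\Pi\Omega^{-1/2}$ and $\Omega^{1/2}\theta'$. By Propositions 1 and 2, it has an unbiased estimator $Y_k$ that makes $k$ queries and satisfies
$$EY_k^2\le3(\log R_x)\,\beta^{2k}\big(36\log(1+nR_x)\big)^{2k-2}\le3\beta^24^{1-k}\log R_x .$$
Choose $k\ge1$ with probability $2^{-k}$, and return $u_0(x)+2^kY_k$. This is unbiased, the mean of $k$ is 2, and the variance is at most $\sum_k2^kEY_k^2\le12\beta^2\log R_x$. □

PROOF OF THEOREM 6. By the proof of Theorem 4, it suffices to show that $\Pi$ is $(d\ell)^2$-simulable in every $\lambda$-network, with each draw taking polynomially many operations in $d\ell$.

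Put $\tilde D=D\operatorname{diag}(m_0)^{-1/2}$ and $H=\tilde D^\top\tilde D$. Then
$$\Pi=\tilde DH^{-1}\tilde D^\top=2\int_0^\infty(\tilde De^{-tH})(\tilde De^{-tH})^\top dt .$$
The matrix $\tilde D$ has one block $\sqrt\lambda\,I$ for the edges into $\partial$. It has one block $\tilde D_i\otimes I$ for each component $i$, where $\tilde D_i$ acts on coordinate $i$ alone. Thus $H=\lambda+\sum_iH_i$, where $H_i=\tilde D_i^\top\tilde D_i$ acts on coordinate $i$.

If component $i$ has stationary distribution $\pi_i$ and transition function $P_t^i$, then
$$e^{-tH_i}(y,z)=\sqrt{\pi_i(y)/\pi_i(z)}\,P_t^i(y,z).$$
This symmetric matrix is 1-simulable: draw $z$ from $P_t^i(y,\cdot)$ and use the square root as the weight.

Now take the singular value decomposition of each $\tilde D_i$. This gives
$$\tilde De^{-tH}=\sum_r\sqrt{\lambda_r}\,e^{-\lambda_rt}B_r(t),$$
with at most $d\ell$ terms. Each $\lambda_r$ is either $\lambda$ or a positive eigenvalue of some $H_i$. Each $B_r(t)$ is supported on one block. There it is a scalar in $[0,1]$ times a tensor product of matrices $e^{-tH_j}$ and at most one outer product of unit vectors. Hence $B_r(t)$ and its transpose are 1-simulable.

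By Proposition 1(a), $\Pi$ is simulable with constant
$$\sum_{r,r'}\frac{2\sqrt{\lambda_r\lambda_{r'}}}{\lambda_r+\lambda_{r'}}\le(d\ell)^2 .$$
A draw consists of choosing $(r,r')$, choosing $t$ from the exponential distribution with rate $\lambda_r+\lambda_{r'}$, and updating each coordinate twice. □

PROOF OF THEOREM 7. The *frame* is the graph consisting of the cube $\{-1,1\}^d$ and two terminals, with every cube vertex linked to both terminals. It has $2^{d-1}(d+4)\le4^d$ links. Put $\omega=2^{1-d}$.

Let $\mathcal N_0$ be a single edge of conductance 1. Obtain $\mathcal N_l$ by replacing each link of the frame with a copy of $\mathcal N_{l-1}$ whose conductances are multiplied by $\omega$. The approximating network is $\mathcal N_k$, with terminals $o$ and $\partial$. It has at most $4^{dk}$ states. By Lemma 10 below, with $\gamma=0$, its effective conductance is 1. The quantity $L^{-1}(o,o)$ is the reciprocal of the true effective conductance.

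(a) Fix $j\in\{1,\dots,d\}^k$. In the outermost frame, multiply all conductances inside the two terminal links at $x$ by $1+\beta x_{j_1}$ and $1-\beta x_{j_1}$, respectively. Inside every cube link do the same with $j_2$, and continue in this way.

The edges left unchanged are those reached through cube links only. Each has a *type* in $\{1,\dots,d\}^k$, which lists the directions of those links. Multiply the conductances of the edges of type $j$ by $r\in\{1,1-\beta\}$. Condition 1 holds for both choices of $r$.

By Lemma 10, the effective conductance is the $k$th iterate, evaluated at $r$, of the map $y\mapsto1-\beta^2/(1+y)$. This map sends $[0,1]$ into $(0,1]$ and has derivative at least $\beta^2/4$ there. The two resistances therefore differ by at least $\Delta=\beta(\beta/2)^{2k}$.

If $N\le d^k/2$, then for some $j$ the estimator queries no edge of type $j$ with probability at least $1/2$. On that event its output does not depend on $r$. One of the two mean-square errors is then at least $\Delta^2/8>\epsilon^2$.

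(b) Define
$$F(r)=\frac2\pi\int_0^\infty e^{-t}\arcsin(e^{-rt}/2)\,dt .$$
On $[1/2,3/2]$ we have $0<F\le1/3$ and $-F'(r)\ge1/(\pi(1+r)^2)\ge1/20$. Starting from $v_0=1$ and $\gamma_0=\beta$, define $v_{l+1}$ and $\gamma_{l+1}$ by
$$v_{l+1}(1+s\gamma_{l+1})=v_l\big(1-\gamma_l^2F(1+s\gamma_l)\big),\qquad s=\pm1 .$$
Then $0<v_l\le1$ and $\gamma_l^3/20\le\gamma_{l+1}\le1/2$. It follows that $\gamma_k\ge4(\beta/5)^{3^k}\ge4\epsilon$.

Fix a small $\delta>0$, depending only on $\beta$ and $k$. Define a partial Boolean function $\phi$ on sign vectors $\tau$ indexed by the links of the frame. Set $\phi(\tau)=s$ if, for every $l<k$, the frame with conductances $\omega(1+\gamma_l\tau)$ has effective conductance within a factor $e^{\pm\delta}$ of $1-\gamma_l^2F(1+s\gamma_l)$. For small $\delta$, at most one $s$ qualifies.

Let $Q(\cdot)$ denote randomized query complexity with error probability $1/3$. Take $(b,\sigma)$ from Lemma 11 with parameter $s$. Let $\tau$ equal $\sigma(x)$ and $-\sigma(x)$ on the two terminal links at $x$, and $b_i$ on the cube links in direction $i$. By Lemmas 10 and 11(i), $\phi(\tau)=s$ with probability tending to 1. By Lemma 11(ii), $Q(\phi)\ge d^{1/7}$ for large $d$.

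Gavinsky et al. (2019, Corollary 1) prove a composition theorem which, after standard error reduction, reads as follows. For partial Boolean functions $\phi_1$ and $\phi_2$, applying $\phi_1$ to the values of $\phi_2$ on disjoint blocks has complexity at least $\kappa_0Q(\phi_1)\sqrt{Q(\phi_2)}$, where $\kappa_0\in(0,1]$ is absolute. The $k$-fold composition of $\phi$ thus has complexity at least $(\kappa_0d^{1/14})^k$.

An input $\tau$ to this composition assigns a sign to each edge of $\mathcal N_k$. Set $c=(1+\beta\tau)c_0$. Effective conductance is monotone and homogeneous of degree one in the edge conductances. By induction on the level, if the composition has value $s$, the effective conductance is within a factor $e^{\pm k\delta}$ of $v_k(1+s\gamma_k)$.

The reciprocals of $v_k(1\pm\gamma_k)$ differ by at least $2\gamma_k$. For small $\delta$, the two ranges of resistances are therefore at least $\gamma_k\ge4\epsilon$ apart. By Chebyshev's inequality, the estimator determines $s$ with probability at least $3/4$. This proves (b). □

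LEMMA 10. *Let $\sigma:\{-1,1\}^d\to\{-1,1\}$ have Fourier–Walsh coefficients $\hat\sigma(I)$, and let $0\le\gamma<1$. In the frame, give the two terminal links at $x$ conductances $\omega(1\pm\gamma\sigma(x))$, and the cube links in direction $i$ conductance $\omega r_i$. The effective conductance is $1-\gamma^2V(\sigma,r)$, where*
$$V(\sigma,r)=\sum_{I\subseteq\{1,\dots,d\}}\frac{\hat\sigma(I)^2}{1+\sum_{i\in I}r_i}.$$

PROOF. Hold the terminals at voltages $1$ and $-1$. Let $x^i$ be $x$ with coordinate $i$ reversed. The voltage $u$ satisfies
$$2\gamma\sigma(x)-2u(x)+\sum_ir_i\big(u(x^i)-u(x)\big)=0,$$
so $\hat u(I)=\gamma\hat\sigma(I)/(1+\sum_{i\in I}r_i)$. The total current is
$$\omega\sum_x(1+\gamma\sigma(x))(1-u(x))=2\big(1-\gamma^2V(\sigma,r)\big),$$
and the voltage difference is 2. □

LEMMA 11. *Let $s=\pm1$, and let $b_1,\dots,b_d$ be independent uniform signs. Given $b$, let the $g_i$ be independent $N(0,(1+sb_i)/d)$ variables. For $x\in\{-1,1\}^d$, put $Y_x=g\cdot x+\xi_x$ and $\sigma(x)=\operatorname{sign}Y_x$, where the $\xi_x$ are further independent standard normal variables. As $d\to\infty$, the following hold.*

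(i) *For fixed $\gamma\in[0,1/2]$ and $r_i=1+\gamma b_i$, we have $V(\sigma,r)\to F(1+s\gamma)$ in probability.*

(ii) *Uniformly over algorithms making at most $d^{1/7}$ queries to $(b,\sigma)$, the total variation distance between the output distributions for $s=1$ and $s=-1$ tends to zero.*

PROOF. (i) Let $(x,x')$ have independent coordinate pairs, each consisting of uniform signs with correlation $e^{-r_it}$. Writing $E_t$ for expectation over this pair, we have
$$V(\sigma,r)=\int_0^\infty e^{-t}E_t[\sigma(x)\sigma(x')]\,dt .$$
Changing one $\xi_x$ changes $V$ by at most $4\cdot2^{-d}$. By the Efron–Stein inequality, the variance of $V$ given $(b,g)$ is $O(2^{-d})$.

It remains to find the conditional mean. For $t>0$, the probability that $x=x'$ tends to zero. Also $g_i=0$ unless $b_i=s$, while $\|g\|\to1$ and $\max_i|g_i|\to0$ in probability. By Lindeberg's theorem, the conditional law of $(g\cdot x,g\cdot x')$ converges in probability to that of a standard normal pair with correlation $e^{-(1+s\gamma)t}$.

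Adding independent unit noises halves this correlation. The signs of a centered normal pair with correlation $\rho$ have mean product $(2/\pi)\arcsin\rho$. Dominated convergence now gives (i).

(ii) Put $q=\lfloor d^{1/7}\rfloor$. We may assume that the algorithm is deterministic, never repeats a query, and observes $Y_x$ instead of its sign. We compare each law with the law $P_0$ obtained by setting $s=0$ in the construction.

Let $x^{(1)},x^{(2)},\dots$ be the queried points, and let $y$ be the vector of observed values. Given $b$, the covariance matrix of $Y$ at any fixed list of points is $\Sigma_s=\Sigma_0+s\Delta$, where
$$\Delta_{uv}=\frac1d\sum_ib_ix_i^{(u)}x_i^{(v)},\qquad \Sigma_s\succeq I,\qquad I\preceq\Sigma_0\preceq(q+1)I .$$
Each queried point is a function of $b$ and the earlier observations. Hence the likelihood ratio of $(b,y)$ with respect to $P_0$ is the ratio of the $N(0,\Sigma_s)$ and $N(0,\Sigma_0)$ densities at $y$. Its logarithm is at most $\|\Delta\|(q+\|y\|^2)/2$ in absolute value.

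Under $P_0$, the unqueried $b_i$ remain independent uniform signs given the observations. Thus $E_0\Delta_{uv}^2\le(q^2+d)/d^2$, and $\|\Delta\|=O_P(q/\sqrt d)$. Moreover, $y^\top\Sigma_0^{-1}y$ is a sum of at most $q$ squared standard normal innovations, so $\|y\|^2=O_P(q^2)$.

The log likelihood ratio is therefore $O_P(q^3/\sqrt d)$, which tends to zero, uniformly over algorithms. Both laws of $(b,y)$ consequently approach that under $P_0$ in total variation. □

PROOF OF PROPOSITION 8. The states are the pairs $(x,j)\in\mathbb Z_\ell\times\{1,\dots,\ell^3\}$. For every $j'$, the rate from $(x,j)$ to $(x\pm1,j')$ is $(1\pm\beta\tau_j)/(2\ell^3)$. The uniform distribution is stationary for every $\tau\in[-1,1]^{\ell^3}$, and $\tau=0$ gives the reversible approximation.

Let $\vartheta=2\pi/\ell$, so that $t=\vartheta^{-2}$. Take $f(x,j)=\sin\vartheta x$, and let $\mu$ have density $1+\cos\vartheta x$ with respect to the uniform distribution. Under $\mu$, the displacement of the first coordinate is compound Poisson and independent of its starting value. If $\bar\tau$ is the average of the $\tau_j$, then
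$$E_\mu f(X_t)=\tfrac12e^{-t(1-\cos\vartheta)}\sin(t\beta\bar\tau\sin\vartheta).$$

Let the $\tau_j$ be independent signs with mean $s\vartheta/\beta$, where $s=\pm1$. The expression above converges in probability to $\frac s2e^{-1/2}\sin1$, whose absolute value exceeds $1/4$. An estimator with root-mean-square error $1/10$ therefore identifies $s$ with probability at least $4/5$ for large $\ell$.

Each query reveals at most one new $\tau_j$, and so contributes $O(\vartheta^2/\beta^2)$ to the relative entropy between the two laws of the observations. By Pinsker's inequality, $\Omega(\beta^2/\vartheta^2)=\Omega(\beta^2t)$ queries are needed. □

**References**

Andoni, A., R. Krauthgamer, Y. Pogrow. 2019. On solving linear systems in sublinear time. *Proc. ITCS*. arXiv:1809.02995.

Bally, V., A. Kohatsu-Higa. 2015. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* **25** 3095–3138.

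Dellaportas, P., I. Kontoyiannis. 2012. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. Roy. Statist. Soc. B* **74** 133–161.

Forsythe, G. E., R. A. Leibler. 1950. Matrix inversion by a Monte Carlo method. *Math. Tables Other Aids Comput.* **4** 127–129.

Gavinsky, D., T. Lee, M. Santha, S. Sanyal. 2019. A composition theorem for randomized query complexity via max conflict complexity. *Proc. ICALP*. arXiv:1811.10752.

Gurel-Gurevich, O., A. Nachmias, S. Sachdeva. 2026. A tight bound on localization of electrical flows. Preprint.

Henderson, S. G., P. W. Glynn. 2002. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.* **27** 253–271.

Henderson, S. G., S. P. Meyn, V. B. Tadić. 2003. Performance evaluation and policy selection in multiclass networks. *Discrete Event Dynam. Systems* **13** 149–189.

Mijatović, A., J. Vogrinc. 2018. On the Poisson equation for Metropolis–Hastings chains. *Bernoulli* **24** 2401–2428.

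Moulinec, H., P. Suquet. 1998. A numerical method for computing the overall response of nonlinear composites with complex microstructure. *Comput. Methods Appl. Mech. Engrg.* **157** 69–94.

Roussel, J., G. Stoltz. 2019. A perturbative approach to control variates in molecular dynamics. *Multiscale Model. Simul.* **17** 552–591.

Sachdeva, S., N. K. Vishnoi. 2014. Faster algorithms via approximation theory. *Found. Trends Theoret. Comput. Sci.* **9** 125–210.

Saff, E. B., A. Schönhage, R. S. Varga. 1976. Geometric convergence to $e^{-z}$ by rational functions with real poles. *Numer. Math.* **25** 307–322.

Schild, A., S. Rao, N. Srivastava. 2018. Localization of electrical flows. *Proc. SODA*. arXiv:1708.01632.

Schweitzer, P. J. 1968. Perturbation theory and finite Markov chains. *J. Appl. Probab.* **5** 401–413.

Stahlke, D. 2014. Quantum interference as a resource for quantum speedup. *Phys. Rev. A* **90** 022302.
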